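\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inpr}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs of the Central Limit Theorems for Sample Fr\'echet Means of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two central limit theorems of Abuqrais for sample Fr\'echet means of stationary ergodic Markov chains on manifolds.
For the theorem in a smooth chart, one elementary consequence of Birkhoff's theorem supplies both the consistency of the sample mean and the convergence of the Hessians.
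For the theorem under Wasserstein mixing, the triangle inequality replaces Hessian comparison, and a telescoping sum reduces the problem to martingales.
The second theorem becomes stronger as a result: the lower curvature bound is removed, and no curvature assumption remains when the chain stays in a ball of radius less than the injectivity radius at the mean.
The application to contractive random maps improves in the same way.
\end{abstract}

\section{Introduction}
The Fr\'echet mean of a distribution on a manifold is the point with the least expected squared distance to an observation.
Its sample version is defined only implicitly.
A central limit theorem therefore has to locate the sample mean near the population mean, linearise the equation that it solves, and find the limit law of the linear term.

For independent observations, the first task was carried out in \citep{BP03} and the other two in \citep{BP05}.
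The shortest earlier proof that we know is in \citep[Theorem 2.2]{BL17}.
It takes consistency from the literature, and then controls the Hessians by a modulus of continuity and Markov's inequality.
A different approach, for independent data and geodesically convex losses, appears in \citep{Brunel}.

For Markov chains, consistency is proved in \citep{AP26} and \citep{Jaffe}, and two central limit theorems are proved in \citep{Abu}.
Theorem 3.1 of that paper assumes that the linear term is asymptotically normal.
Its proof combines the strong law for Fr\'echet means with a uniform strong law for Hessians, obtained by a covering argument.
Theorem 3.6 of that paper derives the hypotheses of the first theorem from two-sided curvature bounds and Wasserstein mixing.
It uses Rauch and Hessian comparison, the strong convexity of small balls, and a theorem of \citet{Jin}, which in turn rests on \citep{MW00} and \citep{CM14}.

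The aim of this paper is to prove both theorems in full by shorter arguments.
The only limit theorems we import are Birkhoff's theorem and, for the second result, the central limit theorem for stationary martingale differences.
There are three simplifications.
First, a single Fatou-type lemma, with a proof of a few lines, takes the place of both the strong law for Fr\'echet means and the Hessian estimate.
No covering, modulus of continuity or preliminary bound on the sample means is needed.
Second, the Hessian of the squared distance to a remote point is trapped between multiples of the Hessians for two nearby points.
Compactness then gives the required bound, however negative the curvature is far away.
Third, the mixing rate lets us write down an approximating martingale explicitly, so that the Maxwell--Woodroofe theorem is not needed.

These devices have a history, and our contribution is their combination and the weaker hypotheses that result.
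Lemma~\ref{lem:fatou} is the argument of \citet{Wald}.
More general ergodic versions are in \citep{KW01} and \citep{CHS03}, and \citet{Schotz} uses the former for the consistency of Fr\'echet means.
For independent data, related semicontinuity arguments underlie both the consistency and the normality of likelihood estimators in \citep{Ferguson}.
The final Taylor--Slutsky step is the usual one, as in \citep{BP05} and \citep{Abu}.
The upper Hessian bound in Lemma~\ref{lem:geometry} is the trick of \citet{Calabi}, in the squared form used in \citep{CMS01}; comparison from both ends of a geodesic is familiar from the study of horospheres \citep{Esch}.
Lemma~\ref{lem:martingale} is known \citep{MW00}.
We prove it by the projection method of \citet{Gordin}, \citet{Heyde} and \citet{Hannan}, whose applicability under this rate was observed in \citep[Corollary 2]{PU06}.

Section 2 fixes notation and lists the textbook facts that we use.
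Section 3 proves the two theorems, and Section 4 treats random dynamical systems.

\section{Preliminaries}

\subsection{Riemannian manifolds}
Riemannian manifolds are assumed to be connected and complete, and hence proper: closed bounded sets are compact.
We write $\inj(p)$ for the injectivity radius at $p$ and $\overline B_p(r)$ for a closed ball.
The set
\[
\mathcal O=\{(p,x)\in M\times M: d(p,x)<\inj(p)\}
\]
is open.
On it, $\log_px$ and $d^2(p,x)$ are jointly smooth, and
\begin{equation}\label{eq:gradient}
\operatorname{grad}_p d^2(p,x)=-2\log_px .
\end{equation}
A Hadamard manifold is a simply connected Riemannian manifold of nonpositive sectional curvature.
By the Cartan--Hadamard theorem, every $\exp_p$ is then a diffeomorphism, so $\mathcal O=M\times M$ and all geodesics minimise length.
These facts can be found in \citep{Lee}.

\subsection{Markov chains and Fr\'echet functions}
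Let $(X_n)_{n\ge0}$ be a Markov chain on a proper metric space $(M,d)$, with kernel $\K$ and natural filtration $(\mathcal A_n)$.
Put $\K f(x)=\int f(y)\,\K(x,dy)$.
Here and in Section 3, $X_0$ has an invariant law $\lambda$ that is ergodic: bounded solutions of $\K f=f$ are $\lambda$-a.e.\ constant.
Equivalently, the stationary sequence $(X_n)$ is ergodic under the shift.
We write
\[
\lambda[f]=\int f\,d\lambda,\qquad \lambda_n[f]=\frac1n\sum_{k=1}^nf(X_k),
\]
and use the following two theorems.
\begin{itemize}
\item \emph{Birkhoff's theorem.} If $f:M\to(-\infty,\infty]$ is measurable and its negative part is $\lambda$-integrable, then $\lambda_n[f]\to\lambda[f]$ a.s.
(The case $\lambda[f]=\infty$ follows by truncation.)
\item \emph{The martingale central limit theorem} \citep{Bill,Ibr}.
If $(\Delta_i)$ is a stationary ergodic sequence of square-integrable martingale differences in $\mathbb R^m$, then $n^{-1/2}\sum_{i=1}^n\Delta_i\to N_m(0,E[\Delta_1\Delta_1^{\mathsf T}])$ in distribution.
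(The vector case follows from the scalar case by the Cram\'er--Wold device.)
\end{itemize}
The Wasserstein distance $\W_1(\zeta,\zeta')$ is the infimum of $E[d(Y,Y')]$ over all couplings $Y\sim\zeta$, $Y'\sim\zeta'$.

The Fr\'echet function and its empirical version are
\[
\mathcal F(p)=\lambda[d^2(p,\cdot)],\qquad \mathcal F_n(p)=\lambda_n[d^2(p,\cdot)].
\]
A sample Fr\'echet mean $\mu_n$ is any measurable choice of minimiser of $\mathcal F_n$.
Some quantities below, such as the coordinates of $\mu_n$, are a.s.\ defined only for all large $n$.
We give them an arbitrary fixed value otherwise, which has no effect on limits in distribution.

\section{Central Limit Theorems}
For a function $G(v;x)$ with $v\in\mathbb R^m$, the symbols $DG$ and $D^2G$ denote the Euclidean gradient and Hessian matrix in $v$.
Matrices carry the operator norm, and $\preceq$ is the order of quadratic forms.

\subsection{Central limit theorem in a smooth chart}
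The following is Theorem 3.1 of \citep{Abu}.

\begin{theorem}\label{thm:chart}
Let $M$ be a smooth $m$-manifold whose topology is induced by a proper metric $d$.
Suppose that $\mathcal F$ is finite and has a unique minimiser $\mu$.
Let $\phi$ be a smooth chart with $\phi(\mu)=0$ whose image contains the ball $\{\norm v<r\}$.
On this ball put
\[
G(v;x)=d^2(\phi^{-1}(v),x),\qquad F(v)=\mathcal F(\phi^{-1}(v)).
\]
Suppose that
\begin{enumerate}
\item[(a)] $G(\cdot\,;x)$ is $C^2$ for $\lambda$-a.e.\ $x$, and $\sup_{\norm v<\delta}\norm{D^2G(v;\cdot)}\in L^1(\lambda)$ for $0<\delta<r$;
\item[(b)] $H=D^2F(0)$ is invertible;
\item[(c)] $n^{-1/2}\sum_{k=1}^nDG(0;X_k)\to N_m(0,\Sigma)$ in distribution.
\end{enumerate}
Then $\sqrt n\,\phi(\mu_n)\to N_m(0,H^{-1}\Sigma H^{-1})$ in distribution.
\end{theorem}

The proof consists of two applications of the next lemma.
Its exceptional null set does not depend on the sequences in the statement, so they may be chosen after the data.

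\begin{lemma}\label{lem:fatou}
Let $T$ be a separable metrisable space.
Let $f:T\times M\to(-\infty,\infty]$ be continuous in the first variable and measurable in the second, with $f(t;x)\ge-L(x)$ for some $L\in L^1(\lambda)$.
Then, almost surely,
\[
\liminf_{j\to\infty}\lambda_{n_j}[f(t_j;\cdot)]\ge\lambda[f(t;\cdot)]
\qquad\text{whenever }n_j\to\infty\text{ and }t_j\to t .
\]
\end{lemma}

\begin{proof}
For $B$ in a countable base of $T$, put $f_B=\inf_{s\in B}f(s;\cdot)$.
This is measurable, since a countable dense subset of $B$ gives the same infimum.
Almost surely, Birkhoff's theorem holds for all the $f_B$ at once.
If $t\in B$, then $t_j\in B$ eventually, so the lower limit is at least $\lambda[f_B]$.
As $B$ decreases through a neighbourhood base at $t$, monotone convergence gives $\lambda[f_B]\uparrow\lambda[f(t;\cdot)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chart}]
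Fix $0<\delta<r$ and let $L$ be the supremum in (a).
We ignore the null set of $x$ excluded in (a), which the chain a.s.\ never visits.
For $\norm v<\delta$, Taylor's formula gives
$|\inpr{DG(0;\cdot)}{v}|\le G(v;\cdot)+G(0;\cdot)+\delta^2L$.
Thus $DG(0;\cdot)$ is integrable, and $\norm{DG(0;\cdot)}+\delta L$ dominates $DG(v;\cdot)$.
Differentiating twice under the integral, we obtain
\begin{equation}\label{eq:derivatives}
\lambda[DG(0;\cdot)]=DF(0)=0,\qquad \lambda[D^2G(0;\cdot)]=H .
\end{equation}

Apply Lemma~\ref{lem:fatou} to $f=d^2$ on the one-point compactification $T=M\cup\{\infty\}$, with $d^2(\infty,x)=\infty$ and $\mathcal F(\infty)=\infty$.
This extension is continuous because $d$ is proper.
Almost surely, every subsequential limit $p=\lim_j\mu_{n_j}$ in $T$ satisfies
\[
\mathcal F(p)\le\liminf_j\mathcal F_{n_j}(\mu_{n_j})\le\lim_j\mathcal F_{n_j}(\mu)=\mathcal F(\mu),
\]
and so equals $\mu$.
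Since $T$ is compact, $\mu_n\to\mu$ and $v_n=\phi(\mu_n)\to0$ a.s.

Now apply the lemma on $T=\{\norm v<\delta\}$ to the entries of $Q$ and $-Q$, where
\[
Q(v;x)=\int_0^1D^2G(sv;x)\,ds .
\]
These are continuous in $v$ and bounded by $L(x)$.
It follows that $A_n=\lambda_n[Q(v_n;\cdot)]\to\lambda[Q(0;\cdot)]=H$ a.s.
For large $n$, therefore, $A_n$ is invertible, and the minimality of $\mu_n$ gives
\[
0=\lambda_n[DG(v_n;\cdot)]=\lambda_n[DG(0;\cdot)]+A_nv_n .
\]
Hence $\sqrt n\,v_n=-A_n^{-1}\sqrt n\,\lambda_n[DG(0;\cdot)]$, and (c) and Slutsky's theorem finish the proof.
\end{proof}

The Markov property was not used, so Theorem~\ref{thm:chart} holds for every stationary ergodic sequence.
This extension is raised as a question in \citep[Section 5]{Abu}.
Note also that \eqref{eq:derivatives} was derived without (b) or (c).

From now on $M$ is Riemannian and $\phi=\log_\mu$.
We identify $T_\mu M$ with $\mathbb R^m$ by an orthonormal basis, so that $G(v;x)=d^2(\exp_\mu v,x)$.

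\begin{corollary}\label{cor:riemannian}
Suppose that $\mathcal F$ is finite with unique minimiser $\mu$, that $d(\mu,X_0)<\inj(\mu)$ a.s., and that (a) and (b) hold on some ball about $0$.
If $n^{-1/2}\sum_{k=1}^n\log_\mu X_k\to N_m(0,\Sigma)$ in distribution, then (c) holds with covariance $4\Sigma$, and
$\sqrt n\log_\mu\mu_n\to N_m(0,4H^{-1}\Sigma H^{-1})$ in distribution.
\end{corollary}

\begin{proof}
By \eqref{eq:gradient}, $DG(0;X_k)=-2\log_\mu X_k$ a.s., and Theorem~\ref{thm:chart} applies.
\end{proof}

\subsection{CLT based on a Wasserstein mixing rate}
We verify the hypotheses of Corollary~\ref{cor:riemannian} with one geometric lemma and one probabilistic lemma.
The chain will take values in a set $S$ of one of two kinds:
\begin{equation}\label{eq:S}
S=\overline B_\mu(r)\text{ with }r<\inj(\mu),
\quad\text{or}\quad
S=M\text{ with $M$ Hadamard}.
\end{equation}

\begin{lemma}\label{lem:geometry}
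Under \eqref{eq:S}, the map $\log_\mu$ is Lipschitz on $S$.
Moreover, there are $0<\delta<\inj(\mu)$ and $C<\infty$ such that, for every $x\in S$, the function $G(\cdot\,;x)$ is smooth on $\{\norm v<\delta\}$ and satisfies there
\[
\norm{D^2G(v;x)}\le C\,(3+d(\mu,x)).
\]
\end{lemma}

\begin{proof}
In the first case $S$ is compact, so the locally Lipschitz map $\log_\mu$ is Lipschitz on $S$.
For small $\delta$, the compact set $\overline B_\mu(\delta)\times S$ lies in $\mathcal O$.
Hence $G$ is smooth near $\{\norm v\le\delta\}\times S$, and $D^2G$ is bounded on this set.

Let $M$ be Hadamard.
For $w\ne0$, the Jacobi field $J(s)=D\exp_\mu|_{sv}(sw)$ does not vanish for $s>0$, and nonpositive curvature gives $\norm J\,\norm J''\ge\inpr{J''}{J}\ge0$.
So $\norm J$ is convex, with initial value $0$ and initial slope $\norm w$, and $\norm{J(1)}\ge\norm w$.
This proves the standard fact that $\log_\mu$ is $1$-Lipschitz.

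For the Hessian, take $\delta=1$, and let $C$ be the maximum of $\norm{D^2G}$ on the compact set $\{\norm v\le1\}\times\overline B_\mu(2)$.
Given $\norm v<1$ and $x\in M$, put $p=\exp_\mu v$ and $t=1/(2+d(p,x))$.
Let $\gamma$ be the geodesic with $\gamma(0)=p$ and $\gamma(1)=x$.
The points $y=\gamma(t)$ and $z=\gamma(-t)$ are within distance $1$ of $p$, so they lie in $\overline B_\mu(2)$.
The triangle and Cauchy--Schwarz inequalities give
\[
\frac{d^2(a,c)}{\sigma+\tau}\le\frac{d^2(a,b)}{\sigma}+\frac{d^2(b,c)}{\tau}
\qquad(a,b,c\in M,\ \sigma,\tau>0).
\]
Applying this to $(z,q,x)$ and to $(q,y,x)$, we find for every $q\in M$ that
\[
\frac{d^2(z,x)}{1+t}-\frac{d^2(q,z)}{t}
\ \le\ d^2(q,x)\ \le\
\frac{d^2(q,y)}{t}+\frac{d^2(y,x)}{1-t}.
\]
At $q=p$ all three expressions equal $d^2(p,x)$, because $\gamma$ minimises length.
The second derivative test in our chart therefore yields
\[
-t^{-1}D^2G(v;z)\preceq D^2G(v;x)\preceq t^{-1}D^2G(v;y).
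\]
Thus $\norm{D^2G(v;x)}\le C/t\le C(3+d(\mu,x))$.
\end{proof}

Below, $\norm{\cdot}_2$ is the $L^2$ norm, with respect to $\lambda$ for functions on $M$ and with respect to the underlying probability for random vectors.

\begin{lemma}\label{lem:martingale}
Let $g\in L^2(\lambda;\mathbb R^m)$ satisfy $\sum_{j\ge1}\norm{\K^jg}_2/\sqrt j<\infty$, and put $Z_n=\sum_{k=1}^ng(X_k)$.
Then $\Sigma=\lim_nn^{-1}E[Z_nZ_n^{\mathsf T}]$ exists, and $Z_n/\sqrt n\to N_m(0,\Sigma)$ in distribution.
\end{lemma}

\begin{proof}
The numbers $a_j=\norm{\K^jg}_2$ are nonincreasing, by Jensen's inequality.
For $i\ge1$ and $j\ge0$, put
\[
\Delta_{i,j}=\K^jg(X_i)-\K^{j+1}g(X_{i-1}).
\]
Then $E[\Delta_{i,j}\mid\mathcal A_{i-1}]=0$, and $b_j=\norm{\Delta_{i,j}}_2$ satisfies $b_j^2=a_j^2-a_{j+1}^2$.
The Cauchy--Schwarz inequality on each block $2^l\le j<2^{l+1}$, followed by the condensation test for $\sum_j a_j/\sqrt j$, gives
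\[
\sum_{j\ge1}b_j\le\sum_{l\ge0}2^{l/2}a_{2^l}<\infty .
\]
So $\Delta_i=\sum_{j\ge0}\Delta_{i,j}$ converges in $L^2$ to a fixed function of $(X_{i-1},X_i)$, and the $\Delta_i$ are stationary ergodic martingale differences.

Summing the telescoping identity $g(X_k)=\K^kg(X_0)+\sum_{i=1}^k\Delta_{i,k-i}$ over $k\le n$, we get
\[
Z_n-\sum_{i=1}^n\Delta_i=\sum_{k=1}^n\K^kg(X_0)-\sum_{i=1}^n\sum_{j>n-i}\Delta_{i,j}.
\]
The first term on the right has norm at most $\sum_{k=1}^na_k$, which is $o(\sqrt n)$ by Kronecker's lemma.
The summands of the second are orthogonal for distinct $i$, so its squared norm is at most $\sum_{l=1}^n(\sum_{j\ge l}b_j)^2=o(n)$.
Both assertions now follow from the corresponding ones for $\sum_{i=1}^n\Delta_i$, with $\Sigma=E[\Delta_1\Delta_1^{\mathsf T}]$.
\end{proof}

\begin{theorem}\label{thm:mixing}
Let $M$ be a complete Riemannian $m$-manifold.
Suppose that $\mathcal F$ is finite with unique minimiser $\mu$, that $\lambda(S)=1$ for a set $S$ as in \eqref{eq:S}, and that $H=D^2(\mathcal F\circ\exp_\mu)(0)$ is invertible.
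Suppose also that, for $\lambda$-a.e.\ $x$ and all $n\ge1$,
\[
\W_1(\delta_x\K^n,\lambda)\le\Lambda(x)\alpha(n),
\qquad\text{where }\Lambda\in L^2(\lambda)\text{ and }\sum_{n\ge1}\frac{\alpha(n)}{\sqrt n}<\infty .
\]
Then the limits
\[
\inpr{v}{\Sigma v}=\lim_{n\to\infty}\frac1nE\Bigl[\Bigl(\sum_{k=1}^n\inpr{v}{\log_\mu X_k}\Bigr)^2\Bigr],
\qquad v\in T_\mu M,
\]
exist and define a covariance operator $\Sigma$.
Condition (c) holds with covariance $4\Sigma$, and
\[
\sqrt n\,\log_\mu\mu_n\longrightarrow N_m(0,4H^{-1}\Sigma H^{-1})
\]
in distribution.
\end{theorem}

\begin{proof}
Since $\mathcal F(\mu)<\infty$, Lemma~\ref{lem:geometry} gives (a) on a ball about $0$.
Let $g=\log_\mu$ on $S$ and $g=0$ elsewhere.
Then $\norm g_2^2=\mathcal F(\mu)$, and $\lambda[g]=0$ by \eqref{eq:gradient} and \eqref{eq:derivatives}.
Let $c$ be the Lipschitz constant of $g$ on $S$.
By invariance, $\K^n(x,S)=1$ for $\lambda$-a.e.\ $x$.
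For such $x$, any coupling $Y\sim\delta_x\K^n$, $Y'\sim\lambda$ gives
\[
\norm{\K^ng(x)}=\norm{E[g(Y)-g(Y')]}\le c\,E[d(Y,Y')].
\]
Taking the infimum over couplings yields $\norm{\K^ng}_2\le c\norm\Lambda_2\alpha(n)$.
Now apply Lemma~\ref{lem:martingale} and Corollary~\ref{cor:riemannian}.
\end{proof}

\begin{remark}
Theorem 3.6 of \citep{Abu} assumes that the sectional curvature lies in a bounded interval $[K_L,K_U]$.
It also assumes that either $M$ is Hadamard, or the chain stays in a ball about $\mu$ of radius $r<\frac12\min\{\inj(M),\pi/\sqrt{K_U}\}$, where the second entry is $\infty$ if $K_U\le0$.
Both cases satisfy \eqref{eq:S}, so Theorem~\ref{thm:mixing} contains that result.

In the Hadamard case the invertibility of $H$ need not be assumed either.
Indeed, $\log_\mu$ is $1$-Lipschitz and centred, so
\[
F(v)\ge E\bigl[\norm{v-\log_\mu X_0}^2\bigr]=F(0)+\norm v^2,
\]
and hence $H\succeq2I$.
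\end{remark}

\section{Application to Random Dynamical Systems}
The weaker geometric hypotheses pass to the application in \citep[Section 4]{Abu}.
The contraction argument is the standard one used there, and we include it for completeness.

Let $S$ be as in \eqref{eq:S}, and let $\xi,\xi_1,\xi_2,\dots$ be independent and identically distributed.
Let $\Gamma_\xi:S\to S$ be a jointly measurable random map with Lipschitz constant $\ell(\xi)$.
Starting from $X_0$ independent of $(\xi_n)$, the recursion $X_n=\Gamma_{\xi_n}(X_{n-1})$ defines a Markov chain, whose kernel we again call $\K$.

\begin{theorem}
Suppose that $\theta=E[\ell(\xi)]<1$ and that $E[d(\Gamma_\xi(x_0),x_0)]<\infty$ for some $x_0\in S$.
Then $\K$ has a unique invariant law $\lambda$, which is ergodic and has a finite first moment.
If, in addition, $X_0\sim\lambda$, the function $\mathcal F$ is finite with unique minimiser $\mu$, and $H$ is invertible, then the conclusions of Theorem~\ref{thm:mixing} hold.
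\end{theorem}

\begin{proof}
The laws on $S$ with finite first moment form a complete space under $\W_1$ \citep[Theorem 6.18]{Villani}.
The map $\zeta\mapsto\zeta\K$ preserves this space, because
\[
E[d(\Gamma_\xi(x),x_0)]\le\theta\,d(x,x_0)+E[d(\Gamma_\xi(x_0),x_0)].
\]
Applying the same independent map $\Gamma_\xi$ to both members of a coupling shows that it contracts $\W_1$ by the factor $\theta$.
Its fixed point $\lambda$ therefore satisfies
\[
\W_1(\delta_x\K^n,\lambda)\le\theta^n\Lambda(x),
\qquad \Lambda(x)=d(x,\mu)+\lambda[d(\mu,\cdot)].
\]
In particular, $\K^nf\to\lambda[f]$ pointwise for bounded Lipschitz $f$.
Integrating against any invariant law proves uniqueness.
Since $\K$ is a contraction of $L^2(\lambda)$, density gives $\K^nf\to\lambda[f]$ in $L^2(\lambda)$ for all $f\in L^2(\lambda)$, which proves ergodicity.
Finally, $\Lambda\in L^2(\lambda)$ when $\mathcal F$ is finite, so Theorem~\ref{thm:mixing} applies with $\alpha(n)=\theta^n$.
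\end{proof}

\section{Conclusions and further directions}
We have deduced the central limit theorem in a chart from Birkhoff's theorem, through one lemma used twice.
Under Wasserstein mixing, its hypotheses follow from compactness, the triangle inequality and an explicit martingale.
Curvature enters only for unbounded supports, where its sign ensures that the exponential maps are diffeomorphisms and that $\log_\mu$ is Lipschitz.

The Hessian bound uses only the first of these two properties.
Condition (a) therefore holds for every law with a finite second moment on a complete simply connected manifold without conjugate points.
We do not know whether Theorem~\ref{thm:mixing} extends to all such manifolds.

\end{document}
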